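# Linear Bandits on Strongly Convex Action Sets Have Minimax Regret of Order $\sqrt{dT\log T}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of adversarial linear bandits on strongly convex norm balls. For every $\alpha$-strongly convex norm ball in $\mathbb R^d$, we give a projection-free algorithm with regret $O(\sqrt{dT\log T/\alpha})$ over $T$ rounds. This bound is optimal simultaneously in $d$, $T$ and $\alpha$ whenever $\alpha\ge 1/(2d)$ and $T\ge d^5$. In particular, the logarithm is necessary: the minimax regret is $\Theta(\sqrt{dT\log(T/d)})$ on the Euclidean ball, and $\Theta(d\sqrt{T\log T})$ on the hardest action set. We also prove that each individual strongly convex norm ball forces regret $\Omega(\sqrt{\alpha dT\log T})$ for large $T$.

## 1 Introduction

A linear bandit algorithm repeatedly picks a point of an action set $K\subset\mathbb R^d$ and sees only the value that an adversarially chosen linear function takes at that point. On any action set, regret $O(d\sqrt{T\log T})$ is achievable (Bubeck, Cesa-Bianchi, and Kakade 2012). Some action sets force regret $\Omega(d\sqrt T)$ (Dani, Hayes, and Kakade 2007).

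Certain sets, however, are much easier. On the Euclidean ball, the known upper and lower bounds are $O(\sqrt{dT\log T})$ and $\Omega(\sqrt{dT})$. This leaves two questions. The first is which sets admit the smaller dependence on $d$ (Bubeck and Cesa-Bianchi 2012, Chapter 5), and in particular whether strong convexity alone suffices. The second is whether the factor $\sqrt{\log T}$ is necessary, for the ball or for general sets. To our knowledge, both have remained open.

**Averaged inputs on strongly convex sets** — Our starting point is the analysis of Primal Averaging (Lan 2013) by Rector-Brooks, Wang, and Mozafari (2019), which concerns offline Frank-Wolfe optimization. They observe that when a linear oracle over a strongly convex set receives a weighted average of gradients, its output moves at most in proportion to the *relative* change of that average. They combine this with a small random linear perturbation of the objective.

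We use this mechanism in both directions. For the player, it means that a long accumulated vector can absorb noisy updates, so exploration can become rare. For the adversary, it means that geometrically growing weights, each applied to a fresh random perturbation, keep the oracle's output moving at about $\log T$ different scales. We show that the player pays separately at every scale.

| | Action set | Upper bound | Lower bound |
|---|---|---|---|
| **Strongly convex norm balls** | | | |
| This paper | every $\alpha$-strongly convex ball | $\sqrt{dT\log T/\alpha}$ | $\sqrt{\alpha dT\log T}$ |
| This paper | hardest such ball, $\alpha\ge\frac1{2d}$ | $\sqrt{dT\log T/\alpha}$ | $\sqrt{dT\log T/\alpha}$ |
| Bubeck, Cohen, and Li (2018) | $\ell_p$ ball, $1<p\le2$ | $C_p\sqrt{dT\log T}$ | |
| Kerdreux et al. (2021) | smooth and strongly convex | $\tilde O(\sqrt{dT})$ times a shape factor | |
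| **Euclidean ball** | | | |
| This paper | | $\sqrt{dT\log(T/d)}$ | $\sqrt{dT\log(T/d)}$ |
| Earlier work | | $\sqrt{dT\log T}$ | $\sqrt{dT}$ |
| **Arbitrary action sets** | | | |
| This paper | hardest set | | $d\sqrt{T\log T}$ |
| Earlier work | hardest set | $d\sqrt{T\log T}$ | $d\sqrt T$ |

*Table 1: Bounds on the minimax regret, up to absolute constants. The theorems give the admissible ranges of $T$.*

Table 1 lists our results, which are the following.

1. Strong convexity alone gives regret $O(\sqrt{dT\log T/\alpha})$. We need no smoothness of the boundary and no comparison with a Euclidean ball. The result covers Schatten and group norm balls, and the algorithm makes at most one linear oracle call per round.

2. We prove a matching lower bound, logarithm included. Its two extreme cases settle the minimax rate for the Euclidean ball and for general adversarial linear bandits.

3. The rate $\sqrt{dT\log T}$ is correct for *every* strongly convex norm ball as $T\to\infty$, up to factors that depend only on $\alpha$.

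## 2 Related Work

**Upper bounds** — Abernethy, Hazan, and Rakhlin (2008) gave an efficient algorithm with regret $\mathrm{poly}(d)\sqrt{T\log T}$. Bubeck, Cesa-Bianchi, and Kakade (2012) introduced exploration based on John's ellipsoid for general sets, and treated the Euclidean ball with the barrier $-\log(1-\|x\|)-\|x\|$. Bubeck, Cohen, and Li (2018) extended the $\sqrt d$ dependence to $\ell_p$ balls with $p\le2$, and showed that it fails for $p>2$.

The work closest to our upper bound is that of Kerdreux et al. (2021), who use the same barrier for smooth, strongly convex norm balls. Their bound involves a ratio of outer and inner radii of the set in fixed coordinates, which can grow polynomially with $d$. We keep the barrier and its exploration probability. What differs is the exploration distribution and the analysis, which together remove that ratio. Gaussian directional estimators are themselves standard (Nesterov and Spokoiny 2017).

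**Lower bounds** — The bounds of Dani, Hayes, and Kakade (2007), Rusmevichientong and Tsitsiklis (2010), Shamir (2015), and Bubeck, Cohen, and Li (2018) use one stationary distribution and grow as $\sqrt T$. One phase of our construction exploits the conflict between exploring and earning on a sphere that Rusmevichientong and Tsitsiklis identified. Our integration by parts is a relative of the van Trees inequality (Gill and Levit 1995). Multiscale adversaries have been used for switching costs (Dekel et al. 2014), and to obtain logarithmic factors when the action set changes over time (Li, Wang, and Zhou 2019). Our action set is fixed.

**Curvature with full information** — Garber and Hazan (2015) and Rector-Brooks, Wang, and Mozafari (2019) study Frank-Wolfe methods on strongly convex sets. Huang et al. (2017) express the regret of Follow the Leader through the support function and bound it using curvature. Our Lemma 3 is an identity of the same kind. From Rector-Brooks, Wang, and Mozafari we take the oracle stability lemma, which we reprove. We use none of their convergence theorems.

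## 3 Background

### 3.1 Preliminaries

Throughout, $d\ge2$ and $K$ is the unit ball of a norm $\|\cdot\|$ on $\mathbb R^d$. The dual norm is $h(p)=\max_{x\in K}\langle p,x\rangle$, and $K^\circ$ is its unit ball. The linear oracle returns a maximizer $v(p)$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B(c,R)$ for a closed Euclidean ball.

**Definition 1 (Strongly convex norm ball).** For $\alpha\in(0,1]$, the ball $K$ is *$\alpha$-strongly convex* if for all $x,x'\in K$ and $\lambda\in[0,1]$,
$$\|\lambda x+(1-\lambda)x'\|\le1-\lambda(1-\lambda)\frac\alpha2\|x-x'\|^2 .$$
We then put $\beta=1+1/\alpha$.

This is the usual notion of a strongly convex set, taken with respect to the set's own norm. It is invariant under linear changes of coordinates. The $\ell_p$ and Schatten-$p$ balls with $p\in(1,2]$ have $\alpha=p-1$. Group $\ell_{p,q}$ balls with $p,q\in(1,2]$ have a constant $\alpha$ that depends only on $p$ and $q$ (Garber and Hazan 2015).

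**Definition 2 (Design matrix).** A *design matrix* is a positive definite matrix $C=\sum_j\pi_jw_jw_j^\top$, with $\pi$ a finitely supported probability vector and $w_j\in K^\circ$, such that $g^\top C^{-1}g\le d$ for all $g\in K^\circ$.

A design matrix always exists (Kiefer and Wolfowitz 1960). We say that $K$ is in *John position* if $I/d$ is a design matrix. A linear change of coordinates achieves this. Since $x^\top Cx\le1$ on $K$, John position gives
$$K^\circ\subseteq\mathbb B(0,1)\subseteq K\subseteq\mathbb B(0,\sqrt d).\tag{1}$$

**Definition 3 (Fisher information).** A real random variable $Y$ is *regular* if it has a compactly supported $C^1$ density $q$ with $\mathcal I(Y):=\int_{\{q>0\}}q'^2/q<\infty$.

We have $\mathcal I(cY)=\mathcal I(Y)/c^2$. By Cauchy–Schwarz, adding an independent bounded variable preserves regularity and does not increase $\mathcal I$. We let $Y_0$ denote a variable with density $\cos^2(\pi y/2)$ on $[-1,1]$. It satisfies $\mathcal I(Y_0)=\pi^2$.

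### 3.2 A Brief Overview of Adversarial Linear Bandits

An adversary fixes gain vectors $g_1,\dots,g_T\in K^\circ$ in advance. In round $t$, the player chooses $x_t\in K$, possibly at random, and observes only $\langle g_t,x_t\rangle$. The regret is
$$h\Big(\sum_{t=1}^Tg_t\Big)-\mathbb E\sum_{t=1}^T\langle g_t,x_t\rangle .$$
The *minimax regret* $R_T(K)$ is the infimum over players of the supremum of the regret over gain sequences.

## 4 Smaller Regret for Strongly Convex Action Sets

Algorithm 1 usually plays the oracle's answer to an accumulated vector $\theta$. It explores with a probability that is inversely proportional to the length of $\theta$.

> **Algorithm 1: Following the leader with Gaussian exploration**
>
> Input: design matrix $C$ and step size $\eta$. Set $\theta_0=0$.
>
> For $t=1,\dots,T$:
> 1. Let $a_t=h(\theta_{t-1})$.
> 2. With probability $a_t/(1+a_t)$, play $x_t=v(\theta_{t-1})$ and set $\theta_t=\theta_{t-1}$.
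> 3. Otherwise draw $\zeta\sim\mathcal N(0,C^{-1})$, play $x_t=\zeta/\|\zeta\|$, observe $y_t=\langle g_t,x_t\rangle$, and set $\theta_t=\theta_{t-1}+\eta(1+a_t)\,y_t\|\zeta\|\,C\zeta$.

All proofs are in Appendix A.

**Theorem 1.** *Let $K$ be $\alpha$-strongly convex and put $V=(1+1/\alpha)(d+3)$. With $\eta=\sqrt{2\log(2+T/V)/(VT)}$, the regret of Algorithm 1 on every gain sequence is at most*
$$\sqrt{2VT\log(2+T/V)} .$$

Rescaling $C$ does not change the algorithm. For $\ell_p$, Schatten and group norms, symmetry makes a multiple of the identity a design matrix, so one can simply draw a standard Gaussian vector. For example, the regret on the Schatten-$p$ ball of $m_1\times m_2$ matrices, $1<p\le2$, is $O(\sqrt{m_1m_2T\log T/(p-1)})$.

## 5 The Euclidean Ball and the Hardest Action Sets

Let $e$ be the last coordinate vector. For $\rho\ge1$, define
$$K_\rho=\mathbb B(0,2)\cap\mathbb B\big(-(\rho-1)e,\rho\big)\cap\mathbb B\big((\rho-1)e,\rho\big).$$
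The set $K_1$ is the Euclidean unit ball. As $\rho$ grows, the boundary near $\pm e$ becomes flatter.

**Theorem 2.** *For $1\le\rho\le d$ and $T\ge2d\rho^3$,*
$$R_T(K_\rho)\ge2^{-18}\sqrt{\rho\,d\,T\,\log_2\frac{T}{d\rho^3}} .$$
*For $\rho\ge2$, the ball $K_\rho$ is $\frac1{2\rho}$-strongly convex.*

The adversary divides time into $M\approx\log T$ phases of equal length. In each phase, the mean gain is a random perturbation of the weighted average of the earlier directions, scaled by four times the previous weight. The perturbation is orthogonal to the current leader, so playing the leader reveals nothing about it. It is also small enough that learning it costs at least as much as it earns. Each phase contributes regret of order $\sqrt{\rho dT/M}$, and these contributions add up against a single fixed comparator.

**Corollary 1.** *The following hold with absolute implied constants.*

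1. *For $T\ge2d$, the Euclidean ball has minimax regret $\Theta(\sqrt{dT\log(T/d)})$.*
2. *For $T\ge d^5$ and $\frac1{2d}\le\alpha\le1$, the supremum of $R_T(K)$ over $\alpha$-strongly convex norm balls is $\Theta(\sqrt{dT\log T/\alpha})$.*
3. *For $T\ge d^5$, the supremum of $R_T(K)$ over all norm balls is $\Theta(d\sqrt{T\log T})$.*

The upper bound in the third statement is due to Bubeck, Cesa-Bianchi, and Kakade (2012). It holds for every compact action set on which the gains are bounded by one in absolute value, so the statement extends to that class.

## 6 Every Strongly Convex Action Set

Theorem 2 concerns one family of sets. The next result shows that no strongly convex norm ball escapes either the factor $\sqrt d$ or the factor $\sqrt{\log T}$.

**Theorem 3.** *For every $\alpha$-strongly convex norm ball $K\subset\mathbb R^d$ there is $T_0(K)$ such that, for all $T\ge T_0(K)$,*
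$$R_T(K)\ge2^{-15}\sqrt{\alpha\,d\,T\log T}.$$

No differentiability of the boundary is assumed. Oracle stability makes the gradient of $h^2/2$ Lipschitz. A volume comparison then supplies a set of directions, of positive measure, around which the adversary of Section 5 can operate.

On a fixed polytope, running Exp3 over the vertices gives regret $O(\sqrt T)$ (Auer et al. 2002). Strong convexity therefore guarantees a good dependence on $d$, but makes the dependence on $T$ strictly worse than on any polytope.

## 7 Conclusion

Stability of the linear oracle under averaging governs adversarial linear bandits on strongly convex norm balls. It yields a projection-free algorithm with regret $O(\sqrt{dT\log T/\alpha})$, and it guides an adversary that matches this bound. The same adversary shows that the logarithms in the classical bounds for the Euclidean ball and for general action sets cannot be removed.

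For an individual set, our bounds leave a factor of order $1/\alpha$ undetermined, and Theorem 3 gives no estimate of $T_0(K)$. We have not treated high-probability bounds or strongly convex sets without central symmetry.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We need two lemmas. Lemma 1 converts oracle stability into smoothness of $F:=h^2/2$. Lemma 2 bounds the effect of a Gaussian perturbation on $F$.

Inequality (3) below is Lemma 1 of Rector-Brooks, Wang, and Mozafari (2019), stated for a general norm. It carries an extra factor 2, which is needed already for $q=-p$ on the Euclidean ball.

**Lemma 1.** *Let $K$ be $\alpha$-strongly convex. For $p,q\ne0$ and $x\in K$,*
$$h(p)-\langle p,x\rangle\ge\frac\alpha2h(p)\|x-v(p)\|^2,\tag{2}$$
$$\|v(p)-v(q)\|\le\frac{2h(p-q)}{\alpha(h(p)+h(q))}.\tag{3}$$
*Moreover, $F$ is differentiable, with $\nabla F(p)=h(p)v(p)$ and $\|\nabla F(p)-\nabla F(q)\|\le\beta h(p-q)$. Hence for all $p,\delta$,*
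$$F(p+\delta)\le F(p)+\langle\nabla F(p),\delta\rangle+\frac\beta2h(\delta)^2.\tag{4}$$

*Proof.* Let $v=v(p)$. By Definition 1,
$$\langle p,\lambda x+(1-\lambda)v\rangle\le h(p)\Big(1-\lambda(1-\lambda)\frac\alpha2\|x-v\|^2\Big).$$
Subtract $h(p)$, divide by $\lambda$, and let $\lambda\to0$. This gives (2). Adding (2) for the pairs $(p,v(q))$ and $(q,v(p))$ gives
$$\frac\alpha2(h(p)+h(q))\|v(p)-v(q)\|^2\le\langle p-q,v(p)-v(q)\rangle,$$
which implies (3).

By (2) the maximizer is unique, so $\nabla h(p)=v(p)$ for $p\neq0$. Also $\nabla F(0)=0$. If $h(q)\le h(p)$, then (3) yields
$$\|h(p)v(p)-h(q)v(q)\|\le h(p-q)+h(q)\|v(p)-v(q)\|\le(1+1/\alpha)h(p-q).$$
Integrating along a segment gives (4). ∎

**Lemma 2.** *Let $K$ be $\alpha$-strongly convex with design matrix $C$. If $W$ is a centered Gaussian vector with covariance at most $C$, then for all $\theta\in\mathbb R^d$ and $s\in\mathbb R$,*
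$$\mathbb EF(\theta+sW)\le F(\theta)+\beta s^2/2 .$$

*Proof.* By Jensen's inequality, adding an independent centered Gaussian vector to $W$ can only increase the left side. So assume that the covariance equals $C$.

Let $X_1,X_2,\dots$ be independent, taking the values $\pm w_j$ with probability $\pi_j/2$ each. They are centered, lie in $K^\circ$, and have covariance $C$. Applying (4) once for each summand gives
$$\mathbb EF\Big(\theta+\frac s{\sqrt m}\sum_{i=1}^mX_i\Big)\le F(\theta)+\frac{\beta s^2}2 .$$
Let $m\to\infty$. Since $F$ is continuous and nonnegative, the central limit theorem and Fatou's lemma give the claim. ∎

This is the standard argument that a 2-smooth norm has type 2.

*Proof of Theorem 1.* Define
$$\Phi(\theta)=h(\theta)-\log(1+h(\theta)).$$
This function is convex in $\theta$. It is also a *concave* function of $F(\theta)$, because $z\mapsto\sqrt{2z}-\log(1+\sqrt{2z})$ has derivative $1/(1+\sqrt{2z})$. Therefore
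$$\Phi(\theta')-\Phi(\theta)\le\frac{F(\theta')-F(\theta)}{1+h(\theta)}\qquad\text{for all }\theta,\theta'.\tag{5}$$

Condition on the history before round $t$, and write $\theta=\theta_{t-1}$, $a=a_t$, $g=g_t$ and $s=\eta(1+a)$. An exploration step adds $sZ$ to $\theta$, where $Z=\langle g,\zeta\rangle C\zeta$. If $g=0$, nothing changes, so assume $g\ne0$.

Put $\tau^2=g^\top C^{-1}g\le d$ and $\xi=\langle g,\zeta\rangle/\tau$, a standard normal variable. The vector $W=C\zeta-\xi g/\tau$ is Gaussian, is independent of $\xi$, and has covariance $C-gg^\top/\tau^2$. In these terms,
$$Z=\xi^2g+\tau\xi W,\qquad\mathbb EZ=g .$$
Apply Lemma 2 conditionally on $\xi$, and then (4). Using $\mathbb E\xi^4=3$ and $h(g)\le1$, we obtain
$$\begin{aligned}\mathbb EF(\theta+sZ)&\le\mathbb EF(\theta+s\xi^2g)+\frac{\beta s^2d}2\\&\le F(\theta)+sa\langle g,v(\theta)\rangle+\frac{Vs^2}2 .\end{aligned}$$
Exploration has probability $1/(1+a)$. So (5) gives
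$$\mathbb E\Phi(\theta_t)-\Phi(\theta)\le\frac{sa\langle g,v(\theta)\rangle+Vs^2/2}{(1+a)^2}=\eta\,\frac a{1+a}\langle g,v(\theta)\rangle+\frac{\eta^2V}2 .$$
The exploratory action has mean zero, so the first term on the right equals $\eta\,\mathbb E\langle g_t,x_t\rangle$.

Now sum over $t$ and take full expectations. They are finite, since $1+h(\theta_t)\le(1+h(\theta_{t-1}))(1+\eta h(Z))$. Let $G=\sum_tg_t$, so that $\mathbb E\theta_T=\eta G$ and $h(G)\le T$. By Jensen's inequality,
$$\eta h(G)-\log(1+\eta T)\le\Phi(\eta G)\le\mathbb E\Phi(\theta_T)\le\eta\,\mathbb E\sum_t\langle g_t,x_t\rangle+\frac{\eta^2VT}2 .$$
Thus the regret is at most $\log(1+\eta T)/\eta+\eta VT/2$.

With $z=T/V$, our step size satisfies
$$(\eta T)^2=2z\log(2+z)\le2z(1+z/2)\le(1+z)^2 .$$
Hence $\log(1+\eta T)\le\log(2+T/V)$, and substituting $\eta$ finishes the proof. ∎

### A.2 Proof of Theorem 2 and Corollary 1

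We first describe the adversary and prove three lemmas, which also serve for Theorem 3. Lemma 3 splits the regret over phases. Lemma 4 shows that learning within a phase does not pay. Lemma 5 supplies bounded noise with small Fisher information.

**The adversary.** Let $n=d-1$. There are $M$ phases of $L=\lfloor T/M\rfloor$ rounds each, and the remaining rounds have zero gain. Given $\mu_1>0$, put
$$\mu_k=4^{k-1}\mu_1,\qquad\Theta_k=\sum_{j=1}^k\mu_j,\qquad\gamma_k=\frac{\mu_k}{\Theta_k}\in\Big[\frac34,1\Big].$$
The following objects are independent of one another and of the player's randomness:

- an initial vector $p_0$;
- vectors $U_1,\dots,U_M$, each uniform on $[-1,1]^n$;
- copies $N_1,N_2,\dots$ of a bounded centered noise vector $N$.

In phase $k$, the adversary uses a $d\times n$ matrix $B_k$ that is a Borel function of $p_{k-1}$ and satisfies $B_k^\top v(p_{k-1})=0$. It sets
$$g_t=\mu_k(p_{k-1}+B_kU_k)+N_t\quad\text{for }t\text{ in phase }k,\qquad p_k=p_{k-1}+\gamma_kB_kU_k .$$
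Thus $p_k$ is the weighted average of the directions used so far. Define
$$D_k=L\Theta_k\big(h(p_k)-h(p_{k-1})\big),\qquad X_k=\sum_{t\text{ in phase }k}\langle g_t,x_t\rangle-L\mu_kh(p_{k-1}).$$
We have $D_k\ge0$, because $h(p_k)\ge\langle p_k,v(p_{k-1})\rangle=h(p_{k-1})$.

**Lemma 3.** *Suppose that all $g_t$ lie in $K^\circ$. Then for every player, the supremum of the regret over gain sequences is at least $\sum_{k=1}^M\mathbb E[D_k-X_k]$.*

*Proof.* The gains are independent of the player's randomness, so the supremum is at least the average regret against this adversary. With $\Theta_0=0$,
$$\Theta_kp_k=\Theta_{k-1}p_{k-1}+\mu_k(p_{k-1}+B_kU_k).$$
Hence $\sum_tg_t=L\Theta_Mp_M+\sum_tN_t$. Jensen's inequality gives $\mathbb Eh(\sum_tg_t)\ge L\Theta_M\mathbb Eh(p_M)$. Finally, telescoping $L\Theta_kh(p_k)$ gives
$$L\Theta_Mh(p_M)=\sum_k\big(D_k+L\mu_kh(p_{k-1})\big).$$
Subtract the player's total gain. ∎

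Assume from now on that $\langle N,x\rangle$ is regular for $x\ne0$. Write $q_x$ for its density and $\mathcal I(x)$ for its Fisher information.

**Lemma 4.** *Fix $p\in\mathbb R^d$, a $d\times n$ matrix $B$ and $\mu>0$, and put $r(x)=h(p)-\langle p,x\rangle$. Suppose that positive numbers $\lambda_1,\dots,\lambda_n,\kappa$ satisfy:*

*(a) $h(p+2Bw)-h(p)\le\sum_i\lambda_iw_i^2$ for all $w\in[-1,1]^n$;*

*(b) $\mathcal I(x)\sum_i\lambda_i(B^\top x)_i^2\le\kappa\,r(x)$ for all nonzero $x\in K$;*

*(c) $\mu^2L\kappa\le4$.*

*Let $U$ be uniform on $[-1,1]^n$ and let $g_t=\mu(p+BU)+N_t$. Then every player satisfies*
$$\mathbb E\sum_{t=1}^L\langle g_t,x_t\rangle\le L\mu h(p).$$

*Proof.* Condition on the player's randomness, so that $x_t$ is a function of the observations $y=(y_1,\dots,y_{t-1})$. When $x_s=0$, replace the observation by an independent copy of $Y_0$, which the player ignores. Define $q_0$ and $\mathcal I(0)$ accordingly. Condition (b) then holds at $x=0$ as well.

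Fix $t$ and let $\hat U=\mathbb E[U\mid y]\in[-1,1]^n$. From $\langle p+2B\hat U,x_t\rangle\le h(p+2B\hat U)$ and (a),
$$2\langle B\hat U,x_t\rangle\le r(x_t)+\sum_i\lambda_i\hat U_i^2 .$$
Since $\mathbb E\langle BU,x_t\rangle=\mathbb E\langle B\hat U,x_t\rangle$ and $\mathbb E\langle N_t,x_t\rangle=0$, it follows that
$$\frac1\mu\mathbb E\langle g_t,x_t\rangle-h(p)\le\frac12\Big(\sum_i\lambda_i\mathbb E\hat U_i^2-\mathbb E\,r(x_t)\Big).\tag{6}$$

Given $U=u$, the density of $y$ is
$$f(u,y)=\prod_{s<t}q_{x_s}\big(y_s-\mu\langle p+Bu,x_s\rangle\big).$$
For fixed $y$, this is a nonnegative $C^1$ function of $u$, so its gradient vanishes wherever it does. The score $S_i=\partial_{u_i}\log f(U,y)$ equals
$$S_i=-\mu\sum_{s<t}(B^\top x_s)_i\,\frac{q'_{x_s}}{q_{x_s}}\big(\langle N_s,x_s\rangle\big).$$
Each summand has mean zero given $U$ and the earlier noise. Therefore
$$\mathbb ES_i^2=\mu^2\sum_{s<t}\mathbb E\big[(B^\top x_s)_i^2\,\mathcal I(x_s)\big],$$
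which is finite by (b).

Now integrate by parts in $u_i$. The function $(1-u_i^2)/2$ has derivative $-u_i$ and vanishes at $\pm1$. Fubini's theorem applies because $\hat U_i$ is bounded and $S_i$ is integrable. We get
$$\mathbb E\hat U_i^2=\mathbb E[U_i\hat U_i]=\mathbb E\Big[\frac{1-U_i^2}2\,\hat U_iS_i\Big]\le\frac12\sqrt{\mathbb E\hat U_i^2\;\mathbb ES_i^2}.$$
So $\mathbb E\hat U_i^2\le\mathbb ES_i^2/4$. By (b), (c) and $r\ge0$,
$$\sum_i\lambda_i\mathbb E\hat U_i^2\le\frac{\mu^2\kappa}4\sum_{s=1}^L\mathbb E\,r(x_s)\le\frac1L\sum_{s=1}^L\mathbb E\,r(x_s).$$
Insert this in (6) and sum over $t$. The resulting upper bounds add up to zero. ∎

We apply Lemma 4 conditionally on the player's randomness and on everything drawn before phase $k$. Whenever $p_{k-1}$, $B_k$ and $\mu_k$ satisfy its hypotheses, the conditional expectation of $X_k$ is at most zero.

**Lemma 5.** *Let $K$ be $\alpha$-strongly convex and in John position. There is a centered random vector $Z\in K^\circ$ such that, for every $x\ne0$, the variable $\langle Z,x\rangle$ is regular with Fisher information at most $60\beta d/|x|^2$.*

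*Proof.* Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$ with $\sigma^2=1/(5\beta d)$. Lemma 2 at $\theta=0$ gives $\int h^2\varphi\le1/5$. Let $Z$ have the density
$$\psi(z)=A^{-1}\varphi(z)\cos^2\big(\pi h(z)/2\big)\mathbf 1\{h(z)\le1\}.$$
The cutoff factor is at least $1-\pi^2h(z)^2/4$, so the normalizing constant satisfies $A\ge1-\pi^2/20\ge1/2$. The density $\psi$ is even, compactly supported and $C^1$.

Let $\omega$ be a Euclidean unit vector. By (1), $|\nabla h|=|v|\le\sqrt d$. Hence on $\{\psi>0\}$,
$$\frac{(\partial_\omega\psi)^2}\psi\le\frac{2\varphi}A\Big(\frac{\langle z,\omega\rangle^2}{\sigma^4}+\pi^2d\Big).$$
The right side integrates to at most $4(5\beta+\pi^2)d\le60\beta d$.

The density of $\langle Z,\omega\rangle$ and its derivative are the integrals of $\psi$ and $\partial_\omega\psi$ over hyperplanes orthogonal to $\omega$. Cauchy–Schwarz on each hyperplane gives $\mathcal I(\langle Z,\omega\rangle)\le60\beta d$. Scaling gives the claim. ∎

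*Proof of Theorem 2.* **Geometry.** We have $\mathbb B(0,1)\subseteq K_\rho\subseteq\mathbb B(0,2)$. Thus $|x|/2\le\|x\|\le|x|$ and $|p|\le h(p)\le2|p|$.

If $x,x'$ lie in a Euclidean ball of radius $R$, then that ball contains the Euclidean ball of radius $\lambda(1-\lambda)|x-x'|^2/(2R)$ about $\lambda x+(1-\lambda)x'$. For $\rho\ge2$, all three balls defining $K_\rho$ have radius at most $\rho$. So $K_\rho$ contains the $\|\cdot\|$-ball of radius $\lambda(1-\lambda)\|x-x'\|^2/(4\rho)$ about that point. This proves $\frac1{2\rho}$-strong convexity.

Now let $1\le\rho\le d$ and $b_0=1/(16\rho)$. Take $p\in\mathbb B(e,b_0)$ and put $u=p/|p|$, so that $|u-e|\le1/(8\rho)$. The maximizer of $\langle p,\cdot\rangle$ over $\mathbb B(-(\rho-1)e,\rho)$ is $e+\rho(u-e)$. It is within $1/8$ of $e$. In particular its last coordinate is positive, so it also lies in the other two balls. Therefore
$$v(p)=e+\rho(u-e),\qquad h(p)=\rho|p|-(\rho-1)\langle p,e\rangle .$$

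Suppose that $\delta\perp v(p)$ and $p+\delta\in\mathbb B(e,b_0)$. Then
$$h(p+\delta)-h(p)=\rho\big(|p+\delta|-\langle p+\delta,u\rangle\big)=\rho\,\frac{|\delta|^2-\langle\delta,u\rangle^2}{|p+\delta|+\langle p+\delta,u\rangle}.$$
The denominator lies in $[1,3]$, and $|\langle\delta,u\rangle|=|\langle\delta,u-v(p)\rangle|\le|\delta|/8$. Hence
$$\rho|\delta|^2/4\le h(p+\delta)-h(p)\le\rho|\delta|^2.\tag{7}$$

**Noise.** Let $Z$ be given by Lemma 5 for the Euclidean unit ball, where $\beta=2$. Put $N=(Z+Y_0e)/8$, with $Y_0$ independent of $Z$. Then $h(N)\le1/2$ and
$$\mathcal I(x)\le64\min\Big\{\frac{120d}{|x|^2},\frac{\pi^2}{\langle e,x\rangle^2}\Big\}.$$
Let $P$ be the orthogonal projection onto $v(p)^\perp$, and recall that $r(x)=|p|\langle u,v(p)-x\rangle$. We claim that
$$\mathcal I(x)|Px|^2\le2^{16}d\,r(x)\qquad\text{for nonzero }x\in K_\rho.\tag{8}$$

*Case 1: $\langle e,x\rangle\le1/2$.* Here $\langle u,x\rangle\le3/4$ and $\langle u,v(p)\rangle\ge1$, so $r(x)\ge15/64$. The left side of (8) is at most $7680d$, and (8) follows.

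*Case 2: $\langle e,x\rangle>1/2$.* Here $\mathcal I(x)\le256\pi^2$. Since $x\in\mathbb B(-(\rho-1)e,\rho)$,
$$|Px|^2\le|x-v(p)|^2\le2\rho\langle u,v(p)-x\rangle\le3\rho\,r(x).$$
As $\rho\le d$, (8) follows again.

**Parameters.** Let $\ell=\log_2(T/(d\rho^3))\ge1$ and $M=1+\lfloor(\ell-1)/5\rfloor$. Then $M\ge\ell/6$ and $T\ge2\cdot32^{M-1}d\rho^3$. Consequently,
$$L\ge T/(2M)\ge16^{M-1}d\rho^3 .$$
Take $p_0=e$ and $b_k=2^{-k}b_0$. Let the columns of $B_k$ be $b_k/\sqrt n$ times an orthonormal basis of $v(p_{k-1})^\perp$. Define $\mu_k$ by
$$\mu_kb_k^2=2^{-12}\sqrt{d/(\rho L)},\qquad\text{so that}\qquad\mu_k=4^{k-2}\sqrt{d\rho^3/L}\le\tfrac14 .$$
Because $\sum_{1\le j<k}b_j+2b_k=b_0$, every point $p_{k-1}+2B_kw$ with $w\in[-1,1]^n$ lies in $\mathbb B(e,b_0)$. On that ball $h\le9/8$, so $h(g_t)\le9/32+1/2<1$.

We check the hypotheses of Lemma 4. By (7), condition (a) holds with $\lambda_i=4\rho b_k^2/n$. Then
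$$\sum_i\lambda_i(B_k^\top x)_i^2=\frac{4\rho b_k^4}{n^2}|Px|^2 .$$
By (8) and $n\ge d/2$, condition (b) holds with $\kappa=2^{20}\rho b_k^4/d$. Finally, $\mu_k^2L\kappa=2^{-4}$, which gives (c). Hence $\mathbb EX_k\le0$.

**Summing the phases.** We have $\mathbb E|B_kU_k|^2=b_k^2/3$ and $\Theta_k\gamma_k^2\ge3\mu_k/4$. So (7) gives
$$\mathbb ED_k\ge\frac{L\rho\mu_kb_k^2}{16}=2^{-16}\sqrt{\rho dL}.$$
By Lemma 3,
$$R_T(K_\rho)\ge2^{-16}M\sqrt{\rho dL}\ge2^{-16}\sqrt{\rho dTM/2}\ge2^{-18}\sqrt{\rho dT\ell}.\qquad∎$$

*Proof of Corollary 1.* The first statement combines Theorem 1 for $\alpha=1$ with Theorem 2 for $\rho=1$.

If $T\ge d^5$ and $\rho\le d$, then $T/(d\rho^3)\ge T^{1/5}\ge2$. Theorem 2 then gives $R_T(K_\rho)=\Omega(\sqrt{\rho dT\log T})$. For the second statement, take $\rho=1/(2\alpha)$ if $\alpha\le1/4$ and $\rho=1$ otherwise, and compare with Theorem 1. For the third, take $\rho=d$. ∎

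### A.3 Proof of Theorem 3

*Proof.* Linear changes of coordinates preserve both $\alpha$ and $R_T(K)$, so put $K$ in John position. We write $C_K$ for finite constants that may depend on $K$ and on the choices in Steps 1 and 2. They do not depend on $T$, on $k$, or on the number $b_0$ chosen later.

**Step 1: A direction where the Hessian is large.** By Lemma 1, $\nabla F$ is Lipschitz. By Rademacher's theorem, its derivative $Q(p)$ exists almost everywhere. Where it exists, it is symmetric and positive semidefinite, and it gives a second-order Taylor expansion of $F$.

The map $\nabla F(p)=h(p)v(p)$ sends $K^\circ$ onto $K$. The area formula for Lipschitz maps (Evans and Gariepy 1992) and (1) give
$$\int_{K^\circ}\det Q(p)\,dp\ge\operatorname{vol}K\ge\operatorname{vol}K^\circ .$$
So the set $\mathcal G=\{p\ne0:\det Q(p)\ge1\}$ has positive measure.

Choose $p_*\in\mathcal G$ such that, for every $\varepsilon>0$, the set
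$$\mathcal G_\varepsilon=\{p\in\mathcal G:|p-p_*|\le\varepsilon,\ \|Q(p)-Q(p_*)\|_{\rm op}\le\varepsilon\}$$
has positive measure. Almost every point of $\mathcal G$ qualifies, because $(p,Q(p))$ lies in the support of the image of Lebesgue measure on $\mathcal G$ for almost every $p$. Since $Q$ is homogeneous of degree zero, we may rescale so that $h(p_*)=1$.

Write $Q_*=Q(p_*)$ and $v_*=v(p_*)$. Euler's identity for $\nabla F$ gives $Q_*p_*=v_*$, and so $v_*^\top Q_*^{-1}v_*=1$. Let $f_1,\dots,f_n$ be an orthonormal basis of $v_*^\perp$ that diagonalizes the quadratic form $Q_*$ on that subspace, with diagonal entries $\nu_1,\dots,\nu_n$. By Cramer's rule and (1),
$$\prod_i\nu_i=\det Q_*\cdot\frac{v_*^\top Q_*^{-1}v_*}{|v_*|^2}\ge\frac1d\ge2^{-n}.$$
Put $\Lambda=\operatorname{diag}(\sqrt{\nu_1},\dots,\sqrt{\nu_n})$. The inequality of arithmetic and geometric means gives
$$\operatorname{tr}\Lambda\ge n/\sqrt2\ge d/3.\tag{9}$$

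**Step 2: A compact set of good directions.** Let $P_p$ be the orthogonal projection onto $v(p)^\perp$. Let $B(p)$ be the matrix with columns $\nu_i^{-1/4}P_pf_i$. By (3), $B(\cdot)$ is Lipschitz near $p_*$. Also $B(p_*)^\top Q_*B(p_*)=\Lambda$.

Fix $\varepsilon$ so small that $h(p-p_*)\le1/8$ on $\mathbb B(p_*,2\varepsilon)$, and
$$\tfrac34\Lambda\preceq\frac{B(p)^\top Q(p)B(p)}{h(p)}\preceq\tfrac32\Lambda\qquad\text{for }p\in\mathcal G_\varepsilon .$$
For $p\in\mathcal G_\varepsilon$ and $\delta\perp v(p)$, the Taylor expansion of $F$ gives
$$h(p+\delta)-h(p)=\frac{\delta^\top Q(p)\delta}{2h(p)}+o(|\delta|^2).$$
So for each $p\in\mathcal G_\varepsilon$ there is an integer $j$ such that
$$\tfrac14w^\top\Lambda w\le h(p+B(p)w)-h(p)\le w^\top\Lambda w\qquad\text{whenever }\|w\|_\infty\le1/j.\tag{10}$$
For fixed $j$, the points of $\mathbb B(p_*,\varepsilon)$ that satisfy (10) form a compact set. These sets cover $\mathcal G_\varepsilon$, so one of them has positive measure. Call it $E$ and fix its index $j$.

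**Step 3: The averages usually lie in $E$.** Run the adversary of Appendix A.2 with $p_0$ uniform on $E$ and
$$B_k=b_kB(p_{k-1}),\qquad b_k=2^{-k}b_0,$$
where $b_0\le1/j$ is small. By induction, all points $p_{k-1}+B_kw$ with $w\in[-1,1]^n$ lie within $C_Kb_0$ of $p_0$. Hence they lie in $\mathbb B(p_*,2\varepsilon)$.

Condition on $U_1,\dots,U_M$. The map $p_0\mapsto p_k$ is a composition of the maps $p\mapsto p+\gamma_ib_iB(p)U_i$. The $i$th of these multiplies distances by at least $1-C_Kb_i$. For small $b_0$, the composition therefore has a 2-Lipschitz inverse on the image of $E$. It follows that
$$\Pr(p_k\notin E)\le\frac{2^d\operatorname{vol}\{p\notin E:\operatorname{dist}(p,E)\le C_Kb_0\}}{\operatorname{vol}E}=:\chi(b_0).\tag{11}$$
Since $E$ is compact, $\chi(b_0)\to0$ as $b_0\to0$. The bound is uniform in $k$.

**Step 4: Noise.** Let $Z$ be given by Lemma 5 for $K$, and put $N=(Z+Y_0p_*)/4$, with $Y_0$ independent of $Z$. Then $h(N)\le1/2$ and
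$$\mathcal I(x)\le16\min\Big\{\frac{60\beta d}{|x|^2},\frac{\pi^2}{\langle p_*,x\rangle^2}\Big\}.$$
Let $p\in E$ and $r(x)=h(p)-\langle p,x\rangle$. We claim that
$$\mathcal I(x)|P_px|^2\le2^{12}\beta d\,r(x)\qquad\text{for nonzero }x\in K.\tag{12}$$

*Case 1: $\langle p_*,x\rangle\le1/2$.* Here $r(x)\ge7/8-5/8=1/4$, and the left side of (12) is at most $960\beta d$.

*Case 2: $\langle p_*,x\rangle>1/2$.* Here $\mathcal I(x)\le64\pi^2$. By (1) and (2),
$$|P_px|^2\le d\|x-v(p)\|^2\le\frac{2d\,r(x)}{\alpha h(p)}\le3\beta d\,r(x).$$
In both cases (12) follows.

**Step 5: Summing the phases.** Define $\mu_k$ by
$$\mu_kb_k^2=2^{-6}/\sqrt{\beta dL}.$$

Suppose first that $p_{k-1}\in E$. By (10), condition (a) of Lemma 4 holds with $\lambda_i=4b_k^2\sqrt{\nu_i}$. Moreover,
$$\sum_i\lambda_i(B_k^\top x)_i^2=4b_k^4\sum_i\langle f_i,P_{p_{k-1}}x\rangle^2\le4b_k^4|P_{p_{k-1}}x|^2 .$$
By (12), condition (b) holds with $\kappa=2^{14}\beta d\,b_k^4$. Condition (c) holds with equality. So the conditional expectation of $X_k$ is at most zero. By (9) and (10), the conditional expectation of $D_k$ is at least
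$$L\Theta_k\gamma_k^2b_k^2\,\frac{\operatorname{tr}\Lambda}{12}\ge L\mu_kb_k^2\,\frac d{48}.$$

Suppose instead that $p=p_{k-1}\notin E$. We still have $D_k\ge0$. Even a player who knows $U_k$ earns at most $\mu_kh(p+B_kU_k)$ per round in expectation. By concavity of the square root and (4),
$$h(p+B_kU_k)-h(p)\le\frac{F(p+B_kU_k)-F(p)}{h(p)}\le C_Kb_k^2 .$$
So the conditional expectation of $X_k$ is at most $C_KL\mu_kb_k^2$.

Combining the two cases with (11) gives
$$\mathbb E[D_k-X_k]\ge L\mu_kb_k^2\Big(\big(1-\chi(b_0)\big)\frac d{48}-C_K\chi(b_0)\Big).$$
Fix $b_0$, depending only on $K$, so that the last factor is at least $d/64$. Every phase then contributes at least $2^{-12}\sqrt{dL/\beta}$.

Take $M=\lfloor(\log_2T)/5\rfloor$. Then
$$\mu_M\le\frac{T^{2/5}}{b_0^2\sqrt L}\longrightarrow0\qquad\text{as }T\to\infty,$$
so all gains lie in $K^\circ$ for large $T$. Lemma 3 now gives
$$R_T(K)\ge2^{-12}M\sqrt{dL/\beta}=(1-o(1))\,2^{-12}\sqrt{\frac{dT\log_2T}{5\beta}} .$$
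Since $\beta\le2/\alpha$, this is at least $2^{-15}\sqrt{\alpha dT\log T}$ for all sufficiently large $T$. ∎
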